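# SRB Distributions of Dissipative Hénon and Zaslavskii Maps Are Fractal, Never Semifractal

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cutler divided a family of model distributions into smooth, semifractal, and fractal types, distinguished by the behavior of the intercept $\log[m(B(x,r))/r^\sigma]$ as $r\to0$, and suggested that the distribution on the Hénon attractor is semifractal. We first prove such a trichotomy for all ergodic, hyperbolic, compactly supported SRB distributions of $C^2$ surface diffeomorphisms, with boundedness in the semifractal case understood in probability. We then prove a rigidity theorem: if a map of the plane or cylinder is entire, with entire inverse and constant Jacobian, the saddles of a nontrivial homoclinic class cannot all have the same Lyapunov exponent. It follows that at all dissipative parameter values, every such SRB distribution of the Hénon or Zaslavskii map is fractal. Its intercept is unbounded in both directions, and its upper correlation dimension, its information dimension, and the Hausdorff dimension of its support are strictly ordered. Under a moment condition on return times, which holds at the Benedicks–Carleson parameters, the intercept and the nearest neighbor statistic have nondegenerate Gaussian limits.

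**KEY WORDS:** Information dimension; correlation dimension; wandering intercept; fractal measures; Hénon map; homoclinic orbits.

## 1. INTRODUCTION

An estimate of the information dimension $\sigma$ of a distribution $m$ rests on the identity
$$\log m(B(x,r))=\alpha(x,r)+\sigma\log r, \tag{1.1}$$
and its quality depends on the intercept $\alpha(x,r)$. For product measures on cubes, and measures with densities with respect to them, Cutler [10] and Cutler and Dawson [11] found three possibilities. The intercept converges (the *smooth* case), oscillates between finite bounds (the *semifractal* case), or is unbounded above and below with Gaussian fluctuations (the *fractal* case). These models leave open whether the same division applies to actual attractors, and to which class the standard examples belong. Example 4.7 of [10] suggests that the Hénon distribution is semifractal, its attractor being locally a Cantor set of smooth curves.

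A related question concerns the inequalities $\nu\le\sigma\le\dim(\operatorname{supp}m)$ between the correlation, information, and Hausdorff dimensions. The three quantities are often used interchangeably, so one would like to know whether they can coincide for a given map.

We answer these questions for the Sinai–Ruelle–Bowen (SRB) distributions of a class of maps containing the dissipative Hénon and Zaslavskii families. No uniform hyperbolicity or genericity is assumed, and the Jacobian need not be small.

The closest precedents come from one complex variable. Przytycki, Urbański, and Zdunik [27] proved a dichotomy between bounded and unbounded fluctuations for Gibbs measures on repellers. Zdunik [35] showed that for the maximal entropy measure of a rational map the bounded alternative occurs only in explicit exceptional cases. Our results are a counterpart for real attractors, with no exceptional cases in the class considered. On surfaces, Grassberger, Badii, and Politi [15] related fluctuations of dimension to those of finite-time Lyapunov exponents, and Leplaideur and Saussol [20] proved a central limit theorem in the uniformly hyperbolic case. Cantat and Dujardin [8, 9] proved rigidity theorems for the multipliers and invariant foliations of polynomial automorphisms of $\mathbb C^2$. Those results use the complex periodic orbits and the polynomial structure. An attractor gives information only about the real orbits of one homoclinic class, and the Zaslavskii map is transcendental, so we need a different argument.

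Section 2 states the results. In Section 3 we compare the intercept with an ergodic sum and obtain the trichotomy. Section 4 contains the main step, the rigidity theorem. Section 5 applies it to attractors and nearest neighbors. Two calculations are deferred to appendices.

## 2. DEFINITIONS AND MAIN RESULTS

Let $M$ be a closed Riemannian surface, the plane, or the cylinder $(\mathbb R/\mathbb Z)\times\mathbb R$, and let $T$ be a $C^2$ diffeomorphism of $M$. By an *SRB distribution* we mean an ergodic invariant probability $m$ with compact support, Lyapunov exponents $\lambda_1>0>\lambda_2$, and absolutely continuous conditional measures on unstable curves. Its entropy is $\lambda_1$ [19], and its pointwise dimension is almost surely [32]
$$\sigma=1+\delta,\qquad \delta=\lambda_1/|\lambda_2|\in(0,1].$$
We define $\alpha$ by (1.1) and let $X$ denote a random point with distribution $m$. For $q\ne1$, the Rényi dimensions $D^-(q)$ and $D^+(q)$ are the lower and upper limits, as $r\to0$, of
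$$\frac{\log\int m(B(x,r))^{q-1}\,m(dx)}{(q-1)\log r}.$$
Thus $\nu^+=D^+(2)$ is the upper correlation dimension.

Two saddle periodic orbits, or two ergodic measures with exponents of opposite signs, are *related* if the unstable curves of each cross the stable curves of the other transversally. This is an equivalence relation [6, Section 2]. A *saddle of $m$* is a periodic orbit related to $m$. By Katok's theorem, the saddles of $m$ include the periodic orbits of some horseshoe. For a saddle $p$ put
$$\kappa(p)=1+\lambda_1(p)/|\lambda_2(p)|.$$

*Remark.* Almost every unstable curve lies in $\operatorname{supp}m$. By the inclination lemma, so do the unstable curves of everything related to $m$. When quoting results stated for closed surfaces, we may therefore extend $T$ from a large disc or annulus to the sphere.

**Theorem 2.1.** An SRB distribution of a $C^2$ surface diffeomorphism is of exactly one of the following types.

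(a) *Smooth:* $\sigma=2$. Then $m$ has a density, and $\alpha(x,r)$ has a finite limit $m$-a.s.

(b) *Semifractal:* $\sigma<2$, and $\kappa(p)=\sigma$ for every saddle of $m$. Then $\alpha(X,r)$ is bounded in probability as $r\to0$, but $m$-a.s. it has no finite limit.

(c) *Fractal:* $\sigma<2$, and $\kappa(p)\ne\sigma$ for some saddle of $m$. Then
$$\liminf_{r\to0}\alpha(x,r)=-\infty,\qquad \limsup_{r\to0}\alpha(x,r)=+\infty\qquad m\text{-a.s.}, \tag{2.1}$$
$$\lim_{\tau\to\infty}\frac1\tau\int_0^\tau m\{x:|\alpha(x,e^{-t})|\le R\}\,dt=0\qquad\text{for every }R, \tag{2.2}$$
$$D^+(q)<\sigma<D^-(q')\ \text{ for }q'<1<q,\qquad \sigma<\dim(\operatorname{supp}m). \tag{2.3}$$

By the density theorems [21, Chapter 6], (2.1) implies that $m$ is carried by a set of zero $\sigma$-dimensional Hausdorff measure, and that it vanishes on every set of finite $\sigma$-dimensional packing measure.

Call a diffeomorphism of the plane or cylinder *entire* if it is the restriction of a biholomorphic self-map of $M_{\mathbb C}$, where $M_{\mathbb C}=\mathbb C^2$ or $(\mathbb C/\mathbb Z)\times\mathbb C$, respectively.

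**Theorem 2.2.** Let $T$ be entire with constant Jacobian determinant, and let $p$ be a saddle with a transverse homoclinic orbit. Then some saddle $p'$ related to $p$ has $\lambda_1(p')\ne\lambda_1(p)$.

**Theorem 2.3.** Let $T$ be entire with constant Jacobian of modulus less than 1. Then every SRB distribution of $T$ is fractal. In particular,
$$\nu^+<\sigma<\dim(\operatorname{supp}m).$$
Moreover, for Lebesgue-almost every $x$ with bounded forward orbit and $\limsup n^{-1}\log\|DT^n(x)\|>0$, the empirical measures of the orbit converge to a fractal SRB distribution.

**Example 2.1. The Hénon Mapping.** Theorem 2.3 applies to $T(x,y)=(y+1-ax^2,\,bx)$ for all $a$ and all $0<|b|<1$. The existence of an SRB distribution at $(a,b)=(1.4,0.3)$ has not been proved, and we do not prove it. But if bounded orbits with a positive exponent occupy positive area, as computation indicates, then one exists, and it is not semifractal.

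**Example 2.2. The Zaslavskii Mapping.** This is the cylinder map [34]
$$T(x,y)=(x+\omega+cy',\,y'),\qquad y'=b(y+k\cos2\pi x),\qquad 0<b<1.$$
It is a composition of entire shears and a linear map, and its Jacobian is $b$. Theorem 2.3 applies for all $\omega,c,k$.

## 3. THE INTERCEPT AS AN ERGODIC SUM

Let $J^u_n(x)$ and $J^s_n(x)$ be the factors by which $DT^n(x)$ stretches the unstable and stable Oseledets lines. We omit the subscript when $n=1$. Define
$$\varphi=\log J^u+\delta\log J^s,\qquad S_n(x)=\sum_{k=1}^n\varphi(T^{-k}x).$$
The function $\varphi$ is bounded and has mean zero. Its average over a saddle $p$ is $|\lambda_2(p)|(\kappa(p)-\sigma)$. We call $\varphi$ a *coboundary* if $\varphi=g-g\circ T$ a.s. for some finite measurable $g$.

### 3.1. The Basic Comparison

**Lemma 3.1.** For each $\varepsilon>0$ there are a set $P$ with $m(P)>1-\varepsilon$ and constants $\rho_0,\chi,C_0>0$ such that $J^s_k\le C_0e^{-\chi k}$ on $P$ and the following holds. For each $\rho_1\in(0,\rho_0]$ there is $C$ such that
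$$|\alpha(T^nz,\rho J^s_n(z))+S_n(T^nz)|\le C$$
whenever $z\in P$, $T^nz\in P$, and $\rho_1\le\rho\le\rho_0$.

The proof is in Appendix A. For $r<1$, let $n(x,r)$ be the first $n$ with $J^s_n(T^{-n}x)\le r$. The ergodic theorem gives $n(x,r)\sim\log(1/r)/|\lambda_2|$ a.s.

**Lemma 3.2.** As $r\to0$, the variables
$$\alpha(X,r)+S_{n(X,r)}(X)\qquad\text{and}\qquad g(T^{-n(X,r)}X)$$
are bounded in probability. Here $g$ is any finite measurable function.

*Proof.* Put $c=\sup|\log J^s|$, $n=n(x,r)$, and $z=T^{-n}x$. Then
$$e^{-c}r<J^s_n(z)\le r. \tag{3.1}$$
Suppose that $T^nz$ and $T^{n'}z$, with $n<n'$, lie in $P$ and both give rise to $z$ in this way. Then $e^{-c}<C_0e^{-\chi(n'-n)}$. So the map $x\mapsto z$ is at most $N_0$-to-one on $P$, with $N_0$ independent of $r$. Since it is piecewise measure preserving,
$$m\{x\in P:z\in A\}\le N_0\,m(A)\qquad\text{for every }A. \tag{3.2}$$
This proves the assertion about $g$.

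Let $A_N$ be the set of $z$ for which no $k\le N$ satisfies both $T^kz\in P$ and $J^s_k(z)\le\rho_0e^{-c}$. Then $m(A_N)\to0$. Suppose that $x\in P$ and $z\notin A_N$, and that $r$ is small enough to force $n>N$. For a suitable $k\le N$ we have $r=\rho J^s_{n-k}(T^kz)$ with $e^{-cN}\le\rho\le\rho_0$. Lemma 3.1, applied at $T^kz$, bounds $|\alpha(x,r)+S_n(x)|$ in terms of $N$ and $P$. Now use (3.2). ∎

The next lemma is classical (see [31]) and holds for a bounded mean-zero function on any invertible ergodic system.

**Lemma 3.3.** Suppose that $\varphi$ is not a coboundary.

(a) If $m(P)>0$, then for almost every $x\in P$ the sums $S_n(x)$ with $T^{-n}x\in P$ are unbounded above and below.

(b) For every $R$, we have $N^{-1}\sum_{n\le N}m\{|S_n|\le R\}\to0$.

*Proof.* (a) Let $T_P$ be the first return map of $T^{-1}$ to $P$, and let $\varphi_P$ be the induced function, which has mean zero. Suppose $g=\sup_{j\ge0}\sum_{i<j}\varphi_P\circ T_P^i$ is finite with positive probability. Then it is finite a.s., and $g-g\circ T_P-\varphi_P\ge0$. The ergodic averages of this nonnegative function tend to zero in probability, so it vanishes. Hence $\varphi_P$ is a coboundary, and so is $\varphi$. The same argument applies to $-\varphi$.

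(b) If the conclusion fails, apply the mean ergodic theorem to the indicator of $M\times[-2R,2R]$ under $(x,y)\mapsto(T^{-1}x,\,y+\varphi(T^{-1}x))$. This gives a nonzero invariant function $f\in L^2$. The smallest median $g(x)$ of the finite measure $f(x,y)^2dy$ then satisfies $\varphi=g-g\circ T$. ∎

### 3.2. The Role of Periodic Orbits

We use the coding of Sarig [30], in the irreducible form of Buzzi, Crovisier, and Sarig [6, Section 3]. Given a saddle $p$ of $m$, there are an irreducible countable Markov shift $\Sigma$ and a Hölder semiconjugacy $\Sigma\to M$ with three properties.

1. The measure $m$ lifts to an ergodic measure $\hat m$, and $p$ lifts to a periodic orbit.
2. Every ergodic measure on $\Sigma$ projects to a hyperbolic measure related to $m$ with the same entropy.
3. The functions $\log J^u$ and $\log J^s$ lift to bounded Hölder functions.

An ergodic equilibrium measure of a bounded Hölder potential with zero pressure has the following Gibbs property [7, 29]. Fix a symbol $a$. The measure of a cylinder beginning and ending with $a$ is comparable, with constants depending on $a$, to the exponential of the sum of the potential along it. By Ruelle's inequality, $\hat m$ is such an equilibrium measure for $-\log J^u$.

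**Lemma 3.4.** The function $\varphi$ is a coboundary if and only if $\kappa(p)=\sigma$ for every saddle of $m$. If it is not a coboundary, then for every $\theta\ne0$ there is an ergodic hyperbolic measure $m'$ related to $m$ with
$$h(m')-\lambda_1(m')>\theta\int\varphi\,dm'. \tag{3.3}$$

*Proof.* Suppose that $\kappa(p)=\sigma$ for every saddle of $m$. Then all periodic sums of $\varphi$ on $\Sigma$ vanish, so its sums between visits to a fixed symbol are bounded. By Lemma 3.3(a), it is a coboundary on $\Sigma$. The $S_n$ are therefore bounded in probability, and Lemma 3.3(b) makes $\varphi$ a coboundary on $M$.

Suppose instead that $\kappa(p)\ne\sigma$. Code $p$ by a loop $w$ at a symbol $a$, and let $c\ne0$ be the sum of $\varphi$ around $w$. Assume that $\varphi=g-g\circ T$, and choose $R$ with $m\{|g|\le R\}>1/2$.

For a sequence $\xi$ with $\xi_0=a$, let $\xi'$ be obtained by inserting $k$ copies of $w$ at the origin. By the Gibbs property, the map $\xi\mapsto\xi'$ is nonsingular. We can therefore choose $\xi$ so that both sequences satisfy the ergodic theorem for $\{|g|\le R\}$ in both time directions. There are then corresponding past times, and corresponding future times, at which $|g|\le R$ on both orbits. By Hölder continuity, the two sums of $\varphi$ between these times differ by $kc+O(1)$, uniformly in $k$. Each has modulus at most $2R$, which is impossible for large $k$.

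Finally, suppose that no $m'$ satisfies (3.3). Then $\hat m$ is also an equilibrium measure, with zero pressure, for $-\log J^u-\theta\varphi$. Comparing the two Gibbs estimates on the cylinder $w^ka$ shows that $\theta kc$ is bounded, again a contradiction. ∎

### 3.3. Proof of Theorem 2.1

If $\sigma=2$, the entropy equals $|\lambda_2|$. Then $m$ is also SRB for $T^{-1}$, and hence is absolutely continuous [18, 19]. Lebesgue's differentiation theorem gives (a).

In case (b), $\varphi$ is a coboundary, so Lemma 3.2 shows that $\alpha(X,r)$ is bounded in probability. By Marstrand's theorem [21, Theorem 14.10], a finite limit on a set of positive measure would force $\sigma$ to be an integer. But $1<\sigma<2$.

In case (c), $\varphi$ is not a coboundary, and (2.1) follows from Lemmas 3.1 and 3.3(a). By (3.1), each integer equals $n(x,e^{-t})$ only for $t$ in an interval of bounded length. Lemmas 3.2 and 3.3(b) therefore give (2.2).

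It remains to prove (2.3). Fix $q\ge0$, $q\ne1$, and take $m'$ from (3.3) with $\theta=q-1$. Denote its entropy and exponents by $h',\lambda_1',\lambda_2'$, and put
$$d=1+h'/|\lambda_2'|,\qquad \beta=1+\lambda_1'/|\lambda_2'|.$$
Then (3.3) reads
$$d-q\beta>(1-q)\sigma. \tag{3.4}$$
Katok's theorem [17, Supplement; 6, Section 2] gives a basic set $\Lambda$ related to $m$, with entropy at least $h'-\varepsilon$ and with all exponents within $\varepsilon$ of those of $m'$. If $m'$ is periodic, we take its orbit.

Let $Y\subset\operatorname{supp}m$ be the union of the local unstable curves of $\Lambda$. These curves form a Lipschitz lamination [24]. By the dimension formula of [22], its transversal has dimension at least $(h'-\varepsilon)/(|\lambda_2'|+\varepsilon)$. Hence $\dim Y\ge d-O(\varepsilon)$. Taking $q=0$ in (3.4) gives $\dim(\operatorname{supp}m)>\sigma$.

Since $\Lambda$ is related to $m$, the inclination lemma shows that each rectangle of a Markov partition of $\Lambda$ is crossed in the unstable direction by a family of curves carrying a positive part of $m$, with conditional densities bounded below. Given $x\in\Lambda$ and large $n$, apply $T^n$ to the family at $T^{-n}x$. We obtain curves running along the local unstable curve of $x$, within distance $e^{-n(|\lambda_2'|-2\varepsilon)}$ of it. Together they carry mass at least $e^{-n(\lambda_1'+2\varepsilon)}$ per unit length. Consequently,
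$$m(B(y,r))\ge r^{\beta+O(\varepsilon)}\qquad\text{for all }y\in Y\text{ and all small }r.$$

For every small $r$ there are at least $r^{-d+O(\varepsilon)}$ disjoint balls $B_i$ of radius $r$ centered in $Y$. By (3.4),
$$\sum_i m(B_i)^q\ge r^{(q-1)\sigma-\varepsilon'}$$
for some $\varepsilon'>0$. For $q>0$, such sums define the same Rényi dimensions as the integrals [1]. Thus $D^+(q)<\sigma$ for $q>1$, and $D^-(q)>\sigma$ for $0<q<1$. Monotonicity [10, Theorem 2.2] covers $q\le0$. ∎

## 4. THE SADDLES OF AN ENTIRE MAP

We prove Theorem 2.2 by contradiction. Throughout this section we assume that all saddles related to $p$ have the same $\lambda_1$, and hence also the same $\lambda_2$. We will show that $T$ is then globally semiconjugate to its linear part, and that this forces a bounded region to have infinite area.

All but finitely many periodic points of a horseshoe are accumulated by it on both sides, in both the stable and the unstable direction [24]. After changing $p$ and passing to an iterate, we may therefore assume the following.

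- The point $p$ is fixed, with eigenvalues $\lambda>1>\mu>0$.
- It belongs to a mixing horseshoe $\Lambda_0$.
- Each unstable branch of $p$ crosses each stable branch transversally at points of $\Lambda_0$.

Write $L(x,y)=(\lambda x,\mu y)$. Let $u,v:\mathbb C\to M_{\mathbb C}$ be Poincaré's parametrizations of the unstable and stable curves. They are injective entire immersions, real on the real axis, and satisfy
$$Tu(t)=u(\lambda t),\qquad Tv(y)=v(\mu y),\qquad \det(u'(0),v'(0))=1.$$
At a homoclinic point $u(t)=v(y)$, put $\omega=\det(u'(t),v'(y))$. This number is constant along the orbit; it is Lazutkin's homoclinic invariant [14].

### 4.1. Separation of Variables

**Lemma 4.1.** At every transverse homoclinic point, $\omega=\pm1$. Moreover, there is a $C^\infty$ chart $\Psi$ at $p$ such that
$$T\Psi=\Psi L,\qquad \Psi(x,0)=u(x),\qquad \Psi(0,y)=v(y),$$
and $\det D\Psi-1$ vanishes to infinite order at the origin.

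The proof, in Appendix B, expands the multipliers of periodic orbits that shadow a homoclinic orbit. This device has been used in [8, 12, 13, 16].

Let $E$ be the set of $t>0$ for which $u(t)$ is a transverse homoclinic point. For $t\in E$, let $v_t$ be the parametrization $v(y_0\pm\cdot)$ determined by
$$v_t(0)=u(t),\qquad \det(u'(t),v_t'(0))=1.$$
Then $Tv_t(y)=v_{\lambda t}(\mu y)$. Define $F\subset(0,\infty)$ and $u_\eta$, for $\eta\in F$, symmetrically, so that $u_\eta(0)=v(\eta)$ and $\det(u_\eta'(0),v'(\eta))=1$. Our assumptions are unchanged if we replace $T$ by $T^{-1}$, exchange $u$ and $v$, and reverse the orientation of $M$.

**Lemma 4.2.** After making this exchange if necessary, each Taylor coefficient of $v_t$ at $y=0$ is, for small $t\in E$, the restriction of a $C^\infty$ function of $t$ defined near $0$.

*Proof.* For small $t\in E$ and $\eta\in F$, write
$$\Psi^{-1}v_t(y)=(f_1(y),f_2(y)),\qquad \Psi^{-1}u_\eta(x)=(g_1(x),g_2(x)).$$
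Here $f(0)=(t,0)$, $g(0)=(0,\eta)$, and $f_2'(0)=g_1'(0)=1$. For large $n$, the image of the second arc under $L^n$ meets the first:
$$\lambda^ng_1(x_n)=f_1(y_n),\qquad \mu^ng_2(x_n)=f_2(y_n), \tag{4.1}$$
with $x_n\sim t\lambda^{-n}$ and $y_n\sim\eta\mu^n$. This intersection is a homoclinic point. Up to sign, its invariant is
$$\det D\Psi\cdot\big[g_1'f_2'-(\mu/\lambda)^ng_2'f_1'\big].$$
This expression tends to 1, so by Lemma 4.1 it equals 1 for large $n$.

The function $\det D\Psi$ is $L$-invariant. Evaluating it halfway along the orbit segment, which is exponentially close to the origin, shows that it is $1+O(e^{-Nn})$ for every $N$. Put
$$\tilde f=f_2f_1'/f_1,\qquad \tilde g=g_1g_2'/g_2.$$
Eliminating $(\mu/\lambda)^n$ by (4.1), we obtain
$$g_1'(x_n)f_2'(y_n)-\tilde g(x_n)\tilde f(y_n)=1+O(e^{-Nn})\qquad\text{for every }N. \tag{4.2}$$

*Suppose first that $\log\lambda/\log\mu$ is irrational.* Distinct monomials $x_n^iy_n^j$ decay at distinct exponential rates, so (4.2) is an identity of Taylor series in $(x,y)$. Setting $x=0$ gives $f_2'=1$, and setting $y=0$ gives $g_1'=1$. Hence $\tilde g\tilde f=0$. Either $\tilde f=0$ for every $t$, or $\tilde g=0$ for every $\eta$. Up to the exchange we have the first alternative, and the Taylor series of $f$ is $(t,y)$.

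*Now suppose that $\lambda^a\mu^c=1$, with $a,c$ coprime positive integers.* The monomial $w=x^ay^c$ in the chart coordinates is $L$-invariant. Put $z=w^{1/(ac)}$. Then $z^a=f_1^{a/c}f_2$ is a smooth coordinate on the first arc, and $z^c=g_1g_2^{c/a}$ is a smooth coordinate on the second. By (4.1), the two values of $z$ agree at the intersection. Passing to Taylor series in (4.2) gives
$$\mathbf f_t\cdot\mathbf g_\eta=1,\qquad \mathbf f_t=(f_2',\tilde f)\in\mathbb R[[z^a]]^2,\qquad \mathbf g_\eta=(g_1',-\tilde g)\in\mathbb R[[z^c]]^2.$$

Let $\mathcal F$ consist of all the vectors $\mathbf f_t(\zeta z)$ with $\zeta^c=1$. Let $\mathcal G$ consist of all the vectors $\mathbf g_\eta(\zeta'z)$ with $(\zeta')^a=1$. Substituting $\zeta\zeta'z$ for $z$ shows that $\mathbf f\cdot\mathbf g=1$ on $\mathcal F\times\mathcal G$. Two distinct elements of $\mathcal F$ are therefore linearly independent over the field of formal Laurent series, and they determine $\mathbf g$. So one of the two sets is a singleton, and we may assume it is $\mathcal F$.

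Its element is a series both in $z^a$ and in $z^c$, hence a series in $w$. Since $\tilde f(0)=0$, there are series $U,V$, independent of $t$, such that formally
$$f_2'=U(f_1^af_2^c),\qquad f_1'=f_1^{a+1}f_2^{c-1}V(f_1^af_2^c),\qquad f(0)=(t,0).$$
Solving recursively shows that the Taylor coefficients of $f$ are polynomials in $t$.

In both cases, composition with $\Psi$ finishes the proof. ∎

### 4.2. A Global Linearization

We need the following form of Hartogs' theorem.

**Lemma 4.3.** Let $f$ be holomorphic near $\mathbb C\times\{0\}$. Suppose that $f(t,\cdot)$ extends to an entire function for every $t$ in a compact set of positive capacity. Then $f$ extends holomorphically to $\mathbb C^2$.

*Proof.* Write $f=\sum f_j(t)y^j$. The subharmonic functions $j^{-1}\log|f_j|$ are locally uniformly bounded above. Their regularized upper limit is subharmonic or identically $-\infty$, and it agrees with their upper limit outside a polar set [28, Section 3.4]. It equals $-\infty$ on a nonpolar set, and therefore everywhere. By Hartogs' lemma, the convergence to $-\infty$ is locally uniform. ∎

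**Lemma 4.4.** There is a holomorphic map $\Phi:\mathbb C^2\to M_{\mathbb C}$, real on $\mathbb R^2$, such that
$$T\Phi=\Phi L,\qquad \Phi(\cdot,0)=u,\qquad \Phi(0,\cdot)=v,\qquad \Phi(t,\cdot)=v_t\quad(t\in E).$$
Also, $\Phi(t,\cdot)$ is injective for all $t$ in a compact set $K$ of positive capacity.

*Proof.* On the cylinder we work with lifts to $\mathbb C^2$. Write $v_t(y)=u(t)+\sum_{j\ge1}a_j(t)y^j$. The equation $Tv_t(y)=v_{\lambda t}(\mu y)$ gives
$$\mu^ja_j(\lambda t)=A(t)a_j(t)+R_j(t),\qquad A(t)=DT(u(t)), \tag{4.3}$$
where $R_j$ is a polynomial in $a_1,\dots,a_{j-1}$ with entire coefficients.

*The coefficients are entire.* Assume inductively that $R_j$ is entire. Choose $N$ with $\mu^j\lambda^N>\sup_{|t|\le1}\|A(t)\|$. Let $Q$ be the Taylor polynomial of degree $N-1$ of the smooth extension of $a_j$ given by Lemma 4.2. Since $E$ accumulates at $0$, that extension satisfies (4.3) to infinite order. Hence the entire function $e=AQ+R_j-\mu^jQ(\lambda\,\cdot)$ is $O(t^N)$.

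The difference $h=a_j-Q$ satisfies $h(t)=\mu^{-j}(Ah+e)(t/\lambda)$. The right side defines a contraction for the norm $\sup|h(t)|/|t|^N$, both on holomorphic functions in a small disc and on functions on the part of $E$ in that disc. The two fixed points therefore agree on $E$. Equation (4.3) extends the holomorphic one to all of $\mathbb C$.

*The series converges on a set of positive capacity.* Let $K\subset[0,1]$ be the closure of the set of sufficiently small $t\in E$ with $u(t)\in\Lambda_0$. It has positive Hausdorff dimension, hence positive capacity.

The complex stable curves of a horseshoe have injective entire parametrizations, unique up to a linear change of parameter and continuous in the base point. They are the Koenigs limits $\lim T^{-n}\gamma_{T^nx}(c_ny)$, where $\gamma$ parametrizes the local stable discs and $c_n$ fixes the derivative at $0$. With our normalization they coincide with $v_t$ for $t\in K\cap E$. By continuity, for every $t\in K$ the series $u(t)+\sum a_j(t)y^j$ is entire and defines an injective curve in $M_{\mathbb C}$. Also $|a_j|\le C_0$ on $K$, uniformly in $j$.

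*The series converges near the origin.* We use potential theory to avoid small divisors, in the spirit of [25]. Let $N_j$ and $N_j'$ be the suprema of $|a_j|$ on $|t|\le1$ and on $|t|\le\lambda$. The two-constants theorem gives $\theta\in(0,1)$ such that
$$N_j\le C_0^{1-\theta}\max(C_0,N_j')^\theta. \tag{4.4}$$
Let $C_1\ge1$ bound the norms of all the multilinear Taylor coefficients of $T$, of positive order, at the points $u(t)$ with $|t|\le1$. Choose $B$ so large that
$$C_0(2C_1\mu^{-j})^{\theta/(1-\theta)}\le b_j:=\frac{B^j}{16j^2}\qquad\text{for all }j\ge1.$$

We claim that $N_j\le b_j$. Suppose this holds for all smaller indices. From the inequality
$$\sum_{i_1+\dots+i_k=j}(i_1\cdots i_k)^{-2}\le8^{k-1}j^{-2}$$
we get $|R_j|\le C_1b_j$ on the unit disc. If $N_j>b_j$, then (4.3) gives $N_j'\le2C_1\mu^{-j}N_j$. But then (4.4) gives $N_j\le b_j$. This proves the claim.

Thus $\Phi(t,y)=u(t)+\sum a_j(t)y^j$ converges near the origin. The equation $T\Phi=\Phi L$ extends it to a neighborhood of $\mathbb C\times\{0\}$, and Lemma 4.3 extends it to $\mathbb C^2$. It is real because the $a_j$ are real on $E$. Finally, $\Phi(0,\cdot)$ satisfies the functional equation and normalization that characterize $v$. ∎

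**Lemma 4.5.** We have $\det D\Phi\equiv1$. For each $t_*\in E$, with homoclinic invariant $\epsilon=\pm1$, there is a meromorphic function $G$ on $\mathbb C$, real on $\mathbb R$ and finite at $0$, such that away from its poles
$$\Phi(t_*+\epsilon x,\epsilon y)=\Phi(x,y+G(x)). \tag{4.5}$$

*Proof.* The function $\Delta=\det D\Phi$ is $L$-invariant, so it equals 1 on both axes. Let $u(t_*)=v(\eta)$. Inverting $\Phi$ near $(0,\eta)$, write
$$u(t_*+\epsilon x)=\Phi(g(x),G(x)),\qquad g(0)=0,\quad g'(0)=1,\quad G(0)=\eta.$$
If $x$ is small and $g(x)\in E$, this is a transverse homoclinic point. Both $\Phi(t_*+\epsilon x,\cdot)$ and $\Phi(g(x),G(x)+\cdot)$ then have the form $v(y_0\pm\cdot)$. They agree up to a sign in the parameter, and by continuity that sign is $\epsilon$. Such $x$ accumulate at $0$, so
$$\Phi(t_*+\epsilon x,\epsilon y)=\Phi(g(x),y+G(x))$$
for all small complex $x$ and all $y$.

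Taking Jacobians at $x=0$ gives $\Delta(t_*,\cdot)=1$. This holds for every $t_*\in E$, so $\Delta\equiv1$. Taking Jacobians at general $x$ now gives $g'\equiv1$. Thus (4.5) holds for small $x$.

To continue $G$, consider the analytic set of pairs $(t,c)$ such that $c$ is a period of $\Phi(t,\cdot)$. Since $\Phi$ is locally injective, the line $c=0$ is an isolated component. The rest of the set misses $K\times\mathbb C$. Its one-dimensional part is the zero set of an entire function $f$, and Lemma 4.3 applied to $1/f$ shows that this part is empty. Hence $\Phi(t,\cdot)$ has no nonzero period, except for countably many $t$.

Next consider the analytic set of pairs $(x,c)$ such that $\Phi(t_*+\epsilon x,\epsilon y)=\Phi(x,y+c)$ for all $y$. Let $Z$ be its irreducible component containing the graph of $G$. Two points of $Z$ over the same $x$ differ by a period. The projection of the normalization of $Z$ to the $x$-plane is therefore injective outside a countable set. Being an open map, it is injective.

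So $Z$ is the graph of a holomorphic continuation of $G$ to some domain. Since $Z$ is closed, $|G|\to\infty$ at every finite boundary point of that domain. By Radó's theorem, $1/G$ extended by zero is holomorphic near each such point. Hence $G$ is meromorphic on $\mathbb C$. ∎

### 4.3. The Area of a Lobe

From now on all variables are real.

**Lemma 4.6.** The curves $\Phi(t,\cdot)$ define a foliation of the open set $\Phi(\mathbb R^2)$. The curve $v$ is a leaf, and $u$ is everywhere transverse to the foliation.

*Proof.* Let $E'$ be the set of $t$ for which $\Phi(t,\cdot)=v(y_0\pm\cdot)$ for some real $y_0$. By (4.5), the closed set of accumulation points of $E'$ is preserved by the bijection $x\mapsto t_*+\epsilon x$. Apply this to $\lambda^{-n}t_*$ and $\lambda^{-n-1}t_*$, which have the same $\epsilon$. The set is then invariant under arbitrarily small translations. It contains $0$, so $E'$ is dense in $\mathbb R$.

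A transverse crossing of two curves $\Phi(t,\cdot)$, or of one with itself, would persist for nearby parameters in $E'$. This would contradict the injectivity of $v$. So $\partial_y\Phi$ defines a single-valued line field on $\Phi(\mathbb R^2)$. Transversality follows from $\det D\Phi=1$. ∎

In particular, every homoclinic point of $p$ is transverse. By a *lobe* we mean a closed disc in $M$, bounded by an arc of $u$ and an arc of $v$, that occupies a single quadrant at each of its two corners. The next count resembles the index argument in Plykin's theorem on planar attractors [26].

**Lemma 4.7.** There is a lobe whose unstable side lies in $u([0,\infty))$.

*Proof.* Take $I=u([0,t''])$ with $t''\in E$. Both stable branches meet the interior of $I$ arbitrarily far out, as one sees by iterating homoclinic points backward. We can therefore choose a stable arc $S$ such that the endpoints of each of $I$ and $S$ lie in the interior of the other.

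Add one or two points to $M$ to make a sphere. If the arcs meet in $N$ points, they form a connected graph with $N$ vertices and $2N-2$ edges, hence with $N$ faces. Four vertices are T-junctions and the others are crossings, so there are $4N-8$ corners.

The boundary of a face changes arc exactly at its corners, so each face has a positive even number of corners. At least four faces therefore have exactly two. The two sides of such a face meet only at their endpoints, because a side passes straight through a vertex only where the other arc ends. At most two faces contain added points, and any remaining two-cornered face gives a lobe. ∎

*Proof of Theorem 2.2.* Let $D$ be this lobe, with unstable side $u([t_1,t_2])$. Combine (4.5) for $t_1$ and $t_2$, noting that it holds trivially for $t_*=0$. We obtain a meromorphic function $G$ and a sign $\epsilon$ such that
$$\Phi(t_2+\epsilon s,\epsilon y)=\Phi(t_1+s,y+G(s)).$$
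The stable side of $D$ is $S_0=\Phi(t_1,[0,G(0)])$. It leaves the unstable side and returns to it on the same side, so $\epsilon=-1$. Reversing the sign of $y$ if necessary, we have $G(0)>0$ and
$$\Phi(t_2-s,-y)=\Phi(t_1+s,y+G(s)). \tag{4.6}$$

Put $s_*=(t_2-t_1)/2$. If $G(s_*)$ were finite, differentiating (4.6) in $y$ at $s=s_*$, $y=-G(s_*)/2$ would give $\partial_y\Phi=0$, which is impossible. So $G$ has a first pole $s_0\in(0,s_*]$. Since $u$ is injective, $G$ has no zero before $s_0$. It follows that
$$\int_0^{s_0}G(s)\,ds=\infty. \tag{4.7}$$

For $0<s<s_0$, the open leaf arc $S_s=\Phi(t_1+s,(0,G(s)))$ joins $u(t_1+s)$ to $u(t_2-s)$. We claim that it lies in the interior of $D$. This is true for small $s$, and it is an open condition by transversality at the endpoints.

The condition is also closed in $(0,s_0)$. A limiting arc lies in $D$. It cannot touch the interior of the unstable side, since it would cross it. If it met $S_0$, it would lie in the same leaf and would first reach $S_0$ through a corner. Just before doing so it would run along the continuation of $S_0$, which is outside $D$. This proves the claim.

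Each $S_s$ is thus a whole component of the intersection of a leaf with the interior of $D$, traversed once. Different values of $s$ give different endpoints, and hence disjoint arcs. Therefore $\Phi$ maps $\{0<s<s_0,\ 0<y<G(s)\}$, translated by $t_1$, injectively into $D$. Since $\Phi$ preserves area, (4.7) says that the compact disc $D$ has infinite area. This contradiction proves the theorem. ∎

## 5. CONSEQUENCES FOR ATTRACTORS AND NEAREST NEIGHBORS

*Proof of Theorem 2.3.* Let $b<1$ be the modulus of the Jacobian. Since $\lambda_1+\lambda_2=\log b<0$, we have $\sigma<2$. For a saddle,
$$\kappa(p)=1+\frac{\lambda_1(p)}{\lambda_1(p)+\log(1/b)},$$
which is strictly increasing in $\lambda_1(p)$. By Theorem 2.2, $\kappa$ is not constant on the saddles of $m$. We are therefore in case (c) of Theorem 2.1.

For the last assertion we use Burguet's theorem [5]. For a $C^\infty$ diffeomorphism of a closed surface, Lebesgue-almost every point with positive upper exponent lies in the basin of an ergodic SRB measure. Apply it to extensions of $T$ from an increasing sequence of discs or annuli. The resulting measures have $\lambda_2<0$ because $b<1$. ∎

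Let $d_n(x)$ be the distance from $x$ to the nearest of $n$ independent observations from $m$, taken independently of $X$. The statistic in Eq. (4.2) of [10] is
$$L_n(x)=-\sigma\log d_n(x)-\log n.$$

**Theorem 5.1.** In the setting of Theorem 2.3, suppose that $m$ comes from a tower satisfying Young's conditions (P1)–(P5) [33], whose return time has a finite moment of some order greater than 2. Then there is $\theta>0$ such that, in distribution,
$$\frac{\alpha(X,r)}{(\log1/r)^{1/2}}\to N(0,\theta),\qquad \frac{L_n(X)}{(\log n)^{1/2}}\to N(0,\theta/\sigma).$$

The hypothesis holds for the Hénon parameters of Benedicks and Carleson [3], where the return time has an exponential tail [4].

*Proof.* The sum $\log J^u+\log J^s$ differs from $\log b$ by the coboundary of the logarithm of the sine of the angle between the Oseledets lines. Hence $\varphi$ is cohomologous to $(1-\delta)(\log J^u-\lambda_1)$.

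Let $R$ be the return time. By [33, Section 3.1], the sum of $\log J^u-\lambda_1$ over one return is cohomologous, through a bounded function, to $\log\bar J-\lambda_1R$. Here $\bar J$ is the Jacobian of the quotient Gibbs–Markov map. This function has mean zero, is uniformly Hölder on partition elements, and is $O(R)$. It therefore satisfies the invariance principle, with zero variance only if it is a coboundary, and the invariance principle passes to the tower [23].

Thus $\log J^u-\lambda_1$ satisfies the invariance principle with some variance $s^2$. If $s=0$, its sums are bounded in probability. By Lemma 3.3(b), $\varphi$ is then a coboundary, contrary to Theorem 2.3 and Lemma 3.4. So $s>0$.

By stationarity, the invariance principle also holds for backward sums. We may evaluate them at the random index $n(X,r)\sim\log(1/r)/|\lambda_2|$. Lemma 3.2 controls both the coboundary and the error in the intercept. This gives the first limit, with
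$$\theta=(2-\sigma)^2s^2/|\lambda_2|.$$

For the second limit, fix $z$ and define $r_n$ by $-\sigma\log r_n=\log n+z(\log n)^{1/2}$. Then
$$\Pr\{L_n(X)<z(\log n)^{1/2}\}=E\big[1-m(B(X,r_n))\big]^n,$$
while $\log[n\,m(B(X,r_n))]=\alpha(X,r_n)-z(\log n)^{1/2}$. By the first limit, the expectation tends to $\Pr\{N(0,\theta/\sigma)<z\}$. ∎

## 6. CONCLUDING REMARKS

For the maps of Theorem 2.3, the wandering of the pointwise intercept cannot be removed by a choice of parameters. At almost every point, no power law describes the mass of small balls to within a bounded factor. Likewise, the correlation dimension, when it exists, is always strictly smaller than the information dimension.

Several questions remain. We have not shown that $D^-(q)=D^+(q)$. In the semifractal case of Theorem 2.1 we obtain boundedness in probability, which is weaker than the pointwise boundedness of Cutler's models. Theorem 2.2 fails on the torus, as linear hyperbolic automorphisms show. We do not know whether Theorem 2.3 extends to real-analytic maps of the plane with constant Jacobian, such as the period map of a damped, forced Duffing oscillator.

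## APPENDIX A. PROOF OF LEMMA 3.1

Fix $0<\chi<\min(\lambda_1,|\lambda_2|)$ and put $\beta=\chi/10$. Pesin theory [2; 19, Section 2] provides a measurable function $\ell\ge1$ with $\ell(T^{\pm1}x)\le e^\beta\ell(x)$. It also provides charts of size $1/\ell(x)$ at almost every $x$, distorting distances by at most $\ell(x)$. We straighten the local unstable and stable curves, enlarging $\ell$ if necessary. In these charts,
$$T(\xi,\eta)=\big(A\xi(1+e_1),\,B\eta(1+e_2)\big),\qquad |e_i|\le\ell(x)\max(|\xi|,|\eta|), \tag{A.1}$$
where $|A|\ge e^\chi$ and $|B|\le e^{-\chi}$. The inverse has the analogous form.

Let $A_n$ and $B_n$ be the products of $|A|$ and $|B|$ along the first $n$ points of the orbit of $z$. Suppose an orbit, written $(\xi_k,\eta_k)$ in the charts at $T^kz$, satisfies
$$\sum_k\ell(T^kz)\max(|\xi_k|,|\eta_k|)\le1/4. \tag{A.2}$$
Then $|\xi_k|$ and $|\eta_k|$ are within a factor 2 of $A_k|\xi_0|$ and $B_k|\eta_0|$.

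Choose a compact set $P_0$ of nearly full measure on which $\ell$ is bounded and the charts and local curves vary continuously. We may assume that $P_0$ is the support of $m|_{P_0}$. Let $R_z(\rho,h)$ be the rectangle $|\xi|\le h$, $|\eta|\le\rho$ in the chart at $z$.

Let $z$ and $x=T^nz$ belong to $P_0$, and put $h=B_n/A_n$. For small $\rho$,
$$T^nR_z(\rho/2,\rho h/2)\subset R_x(\rho B_n,\rho B_n)\subset T^nR_z(2\rho,2\rho h). \tag{A.3}$$
The first inclusion follows by forward induction and the second by backward induction. In each case both coordinates at time $k$ are at most $2\rho B_k\le2\rho e^{-\chi k}$, which ensures (A.2).

The middle set in (A.3) is comparable to a ball, and $A_n\asymp J^u_n(z)$, $B_n\asymp J^s_n(z)$. It therefore suffices to find $P\subset P_0$, of nearly full measure, on which
$$c(\rho)\,h\le m(R_z(\rho,h))\le Ch\qquad(h\le\rho\le\rho_0). \tag{A.4}$$
Indeed, we then have $m(B(x,\rho J^s_n(z)))\asymp J^s_n(z)/J^u_n(z)$. Dividing by $(\rho J^s_n(z))^{1+\delta}$ gives the lemma, and monotonicity in $\rho$ gives the stated uniformity.

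*The lower bound.* The local unstable curves through points of $P_0$ sufficiently near $z$ cross $R_z(\rho,\rho)$ horizontally. By compactness, their union has measure bounded below in terms of $\rho$. The SRB conditional densities on these curves are uniformly comparable to arc length [19]. This gives the lower bound in (A.4).

*The upper bound.* We first check that the stable curves through $P_0$ form a Lipschitz lamination. In the chart at $z$, take two points within $\rho$ of the origin, lying on a different stable curve through a nearby point of $P_0$. Their chart distance at time $k$ is at most $C\rho e^{-\chi k/2}$.

Fix a small $\gamma$ and take $\rho\ll\gamma$. Stop at the first $k$ for which $\max(|\xi_k|,|\xi_k'|)\ge\gamma e^{-2\beta k}$. Condition (A.2) holds until that time, and at that time $\xi_k/\xi_k'\in[1/2,2]$. Hence $\xi_0/\xi_0'\in[1/8,8]$. The distance between the two stable curves thus varies only by a bounded factor along their length.

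Divide $P_0$ into finitely many small pieces. For each piece, projection along its stable curves onto a transversal is Lipschitz. Extend this projection to a Lipschitz function $\Pi$ on a chart. Then
$$R_z(\rho_0,h)\subset\Pi^{-1}[\Pi z-Ch,\ \Pi z+Ch].$$
The Hardy–Littlewood maximal function of the finite measure $\Pi_*m$ is finite Lebesgue-almost everywhere. The map $\Pi$ is bi-Lipschitz on the intersection of the piece with each local unstable curve. By the SRB property, the maximal function is therefore finite at $\Pi z$ for $m$-almost every $z$ in the piece. Taking $P$ to be a set on which it is bounded proves (A.4). ∎

## APPENDIX B. PROOF OF LEMMA 4.1

By the Poincaré–Dulac normal form and the Sternberg–Chen theorem [17, Section 6.6], there is a $C^\infty$ chart $\Psi$, tangent to $(u'(0),v'(0))$, in which $T=L\circ V^1$. Here $V^t$ is the flow of a vector field $V$ commuting with $L$.

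If $\log\lambda/\log\mu$ is irrational, then $V=0$. If $\lambda^a\mu^c=1$ with $a,c$ coprime, then
$$V=A(w)\,x\partial_x+B(w)\,y\partial_y,\qquad w=x^ay^c,\qquad A(0)=B(0)=0,$$
and we take $V=0$ when both Taylor series vanish. On the axes, $V=0$ and $\det DV^1=1$. Hence $\Psi$ restricts to $u$ and $v$, and $\Delta=\det D\Psi$ equals 1 there.

Suppose that $V\ne0$. Let $k$ be the first order at which the Taylor coefficients $(A_k,B_k)$ are not both zero. Constancy of the Jacobian gives
$$\log\det DV^1=\log\Delta-\log\Delta\circ(L\circ V^1).$$
The coefficient of $w^k$ on the right is zero. Therefore
$$(1+ak)A_k+(1+ck)B_k=0,\qquad\text{and so }A_k\ne0. \tag{B.1}$$

Now take a transverse homoclinic orbit, with $T^j\Psi(t_0,0)=\Psi(0,y_0)$. Put $\Gamma=\Psi^{-1}T^j\Psi$ near $(t_0,0)$. Since $\Delta=1$ on the axes, the upper left entry of $D\Gamma(t_0,0)$ is $\lambda^j\omega$.

For large $n$, the map $L^nV^n\Gamma$ has a fixed point $z_n\to(t_0,0)$, which represents a saddle related to $p$. By the standing assumption, the trace $\tau_n$ of the derivative at $z_n$ satisfies
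$$\lambda^{-n}\tau_n=\pm\big(\lambda^j+\mu^j\lambda^{-n}\mu^n\big). \tag{B.2}$$

If $V=0$, the equations for $z=z_n$ are
$$\Gamma_1(z)=\lambda^{-n}z_1,\qquad z_2=\mu^n\Gamma_2(z).$$
By the implicit function theorem, $z_n$ is a smooth function of $(\lambda^{-n},\mu^n)$. Hence $\lambda^{-n}\tau_n=H(\lambda^{-n},\mu^n)$, where $H$ is smooth and $H(0,0)=\lambda^j\omega$.

If $V\ne0$, then at $\Gamma(z_n)$ we have $x\asymp\lambda^{-n}$, $y\to y_0$, and $w\sim t_0^ay_0^c\lambda^{-an}$. The right sides of the two equations acquire factors $1+O(nw^k)$, which move $z_n$ by $o(w^k)$. Integrating the flow gives
$$DV^n=\begin{pmatrix}1+(1+ak)A_knw^k+o(nw^k)&O(nw^k\lambda^{-n})\\ O(nw^k\lambda^n)&1+O(nw^k)\end{pmatrix}.$$
In $\lambda^{-n}L^nDV^n$ the second row is multiplied by $(\mu/\lambda)^n$. Consequently, with the same $H$,
$$\lambda^{-n}\tau_n=H(\lambda^{-n},\mu^n)+\lambda^j\omega(1+ak)A_k\,nw^k+o(nw^k). \tag{B.3}$$

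In either case, letting $n\to\infty$ in (B.2) gives $\omega=\pm1$. If $V\ne0$, then (B.1)–(B.3) produce a smooth function of $(\lambda^{-n},\mu^n)$ that is asymptotic to a nonzero multiple of $n\lambda^{-akn}$. This is impossible, because by Taylor's theorem such a function is a finite combination of geometric sequences plus $O(\lambda^{-akn})$. Hence $V=0$.

It follows that $\Delta\circ L=\Delta$. In the nonresonant case, the Taylor series of $\Delta$ is 1. In the resonant case it is a series $\Delta_0(w)$ with constant term 1. We then compose $\Psi$ with $(x,y)\mapsto(xU(w),y)$, which commutes with $L$. The equation
$$\Delta_0(wU^a)\,(U+awU')=1,\qquad U(0)=1,$$
can be solved order by order, and Borel's lemma supplies a smooth $U$ with that Taylor series. The new chart has all the required properties. ∎
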